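\documentclass{article}
\usepackage[height=8.5in,width=6in,letterpaper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\co}{\mathcal{O}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}

\title{Derandomizing Dual Volume Sampling\\ in Matrix Multiplication Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Jegelka and Sra (2017) derandomized dual volume sampling: from an $n\times m$ matrix $A$ they select, in $\co(knm^4)$ operations, $k\ge n$ columns with $\|A_S^\dagger\|_F^2\le\frac{m-n+1}{k-n+1}\|A^\dagger\|_F^2$. The fastest deterministic algorithms known to attain this factor take $\co(mnk)$ or $\co(mn^2+mn(m-k))$ operations. We attain it in $\co(mn^{\omega-1})$ operations for every $k$, where $\omega\in(2,3]$ is any feasible exponent of matrix multiplication. For $k<m=\co(n)$ we prove that the exponent is optimal. At the same cost, the algorithm reaches any threshold below the spectral bound given by interlacing families, and it interpolates between the two guarantees. The analysis uses the Strong Rayleigh property to reduce each decision to a single sign. The signs are computed by maintaining the determinant of a matrix pencil under rank-one updates, at amortized cost $\co(n^{\omega-1})$.
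\end{abstract}

\section{Introduction}

Experimental design, sensor placement and the construction of low-stretch spanning trees all call for a few columns of a wide matrix that together are far from singular. Given $A\in\R^{n\times m}$ of rank $n$ and a budget $n\le k\le m$, one seeks a set $S$ of $k$ columns for which the pseudoinverse $A_S^\dagger$ is small. \emph{Dual volume sampling} (DVS), proposed by Avron and Boutsidis~\cite{AB}, draws $S$ with probability proportional to $\det(A_SA_S^\top)$. Li, Jegelka and Sra~\cite{LJS} gave an exact sampler running in time $\co(km^4)$. They also gave a derandomization, running in time $\co(knm^4)$, whose output satisfies
\begin{equation}\label{eq:source}
\|A_S^\dagger\|_F^2\le\frac{m-n+1}{k-n+1}\|A^\dagger\|_F^2,\qquad
\|A_S^\dagger\|_2^2\le\frac{n(m-n+1)}{k-n+1}\|A^\dagger\|_2^2 .
\end{equation}

Sampling has since become much cheaper, while deterministic selection has lagged behind. The fastest methods with the Frobenius factor in~\eqref{eq:source} add or remove one column at a time, and rescan all candidates after each step. At $k=m/2$ they need order $m^2n$ operations. We show that one left-to-right pass over the columns is enough, and that the pass costs no more than forming $AA^\top$ from square blocks.

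\paragraph{Contributions.} Fix $\omega\in(2,3]$ such that $n\times n$ matrices can be multiplied in $\co(n^\omega)$ operations, and let $\omega_0$ be the infimum of such exponents. It is known that $\omega_0<2.372$~\cite{ADV}, and a recent preprint reports $\omega_0\le9/4$~\cite{OAI}.
\begin{list}{--}{\leftmargin=2em}
\item We achieve~\eqref{eq:source} deterministically in $\co(mn^{\omega-1})$ operations, for every $k$ and every $A$ of rank $n$. Nothing is lost in the bound.
\item In the same time we can instead achieve $\|A_S^\dagger\|_2^2\le m(\sqrt k-\sqrt{n-1})^{-2}\|A^\dagger\|_2^2$. For $k\ge2n$ this improves the spectral bound in~\eqref{eq:source} by a factor of order $n$. Both results are cases of Theorem~\ref{thm:main}, which also gives intermediate bounds on the two norms for a single set.
\item For $k<m$, any deterministic algorithm that merely finds $k$ columns of rank $n$ needs $\Omega(n^{\omega_0})$ operations. So for $k<m=\co(n)$ the complexity of achieving~\eqref{eq:source} is $n^{\omega_0+o(1)}$.
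\end{list}

\subsection{Connections and implications.}

\textbf{Volume sampling and A-optimal design.} The table lists deterministic algorithms that attain the factor $\frac{m-n+1}{k-n+1}$. The closest to ours is the recent algorithm of Kozyrev and Osinsky~\cite{KO}, which treats the normalized objective $\|A_S^\dagger A\|_F$. Our method handles both objectives. It gains a factor $k/n$ over~\cite{KO} with classical matrix multiplication, and a factor $k/n^{\omega-2}$ in general.
\begin{center}
\begin{tabular}{ll}
\hline
Algorithm & Operations\\
\hline
Conditional expectations~\cite{LJS} & $\co(knm^4)$\\
Greedy removal~\cite{AB,KO} & $\co(mn^2+mn(m-k))$\\
Forward derandomized volume sampling~\cite{KO} & $\co(mnk)$\\
This paper & $\co(mn^{\omega-1})$\\
\hline
\end{tabular}
\end{center}
Column exchange~\cite{OK} attains the factor approximately, and its cost also includes an $\co(mnk)$ term. Samplers attain it in expectation. They run in $\co(mn^2)$ time~\cite{DW,KO}, and faster for very wide matrices~\cite{DWH} or when approximate samples suffice~\cite{ALV}.

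\textbf{E-optimal design and interlacing.} Marcus, Spielman and Srivastava~\cite{MSS} and Xie and Xu~\cite{XX} used interlacing families to bound the least singular value of a selected submatrix by a root of a Jacobi polynomial. Our spectral guarantee is this known bound, and the improvement is in the running time: the algorithm of~\cite{XX} approximates a root for every remaining column in each of $k$ rounds. The quantity we control is a weighted form of the lower barrier of Batson, Spielman and Srivastava~\cite{BSS}, whose method was applied to subset selection in~\cite{AB,KOspec}.

\textbf{Dynamic linear algebra.} The determinant of a scalar matrix can be maintained in $\co(n^{\omega-1})$ amortized time per update when the updates are announced ahead; see~\cite{Har,BNS}. Selecting \emph{exactly} $k$ columns leads instead to the determinant of a pencil, which is a polynomial of degree $n$. Running a scalar method at $n+1$ points costs $\co(n^\omega)$ per column, and updating a generic Frobenius form costs $\widetilde\co(n^2)$~\cite{KS}. We combine the look-ahead recursion with minimal kernel bases~\cite{ZLS}, the tool behind the static determinant algorithms of~\cite{LNZ,NP}.

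\paragraph{Notation.} The columns of $A$ are $a_1,\dots,a_m$, and $[m]=\{1,\dots,m\}$. We put $G_S=A_SA_S^\top$ and $G=AA^\top\succ0$. If $G_S\succ0$, then $\|A_S^\dagger\|_F^2=\tr G_S^{-1}$ and $\|A_S^\dagger A\|_F^2=\tr(GG_S^{-1})$. Unlike~\cite{LJS}, we allow submatrices of $A$ to be rank deficient. A \emph{pencil} is a matrix over $\R[z]$ of degree at most one. A polynomial matrix is nonsingular if its determinant is not the zero polynomial. Running times count exact arithmetic operations and comparisons on real numbers.

\section{Derandomization by Sign Tests}\label{sec:sign}

Our guarantee is expressed through a Jacobi polynomial that depends only on $n,k,m$:
\begin{equation}\label{eq:f}
f(t)=\sum_{j=0}^n\binom nj\frac{\binom kj}{\binom mj}(-t)^{n-j}=\prod_{j=1}^n(\lambda_j-t).
\end{equation}
We will see that its roots are real and positive, and we order them as $\lambda_1\le\dots\le\lambda_n$. For $t<\lambda_1$ let
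\[
\gamma(t)=-\frac{f'(t)}{nf(t)}=\frac1n\sum_{j=1}^n\frac1{\lambda_j-t},\qquad
\alpha=\frac1{\gamma(0)}=\frac{k-n+1}{m-n+1}.
\]

\begin{theorem}[Deterministic Selection]\label{thm:main}
Let $A\in\R^{n\times m}$ have rank $n$ and let $n\le k\le m$. Given an $n\times n$ matrix $C\succeq0$ and a number $0\le x<\lambda_1$, Algorithm~\ref{alg} uses $\co(mn^{\omega-1})$ operations and returns a set $S$ of size $k$ such that
\begin{equation}\label{eq:main}
G_S\succ xG,\qquad \tr\bigl(C(G_S-xG)^{-1}\bigr)\le\gamma(x)\tr(CG^{-1}).
\end{equation}
\end{theorem}

The choice $x=0$, $C=I_n$ gives~\eqref{eq:source}. This section proves the theorem, except for one data structure that is built in Section~\ref{sec:pencil}.

\subsection{Conditional averages}

We decide the columns in their given order. A \emph{node} is a pair $v=(i,T)$ with $T\subseteq[i]$ and $0\le k-|T|\le m-i$. We write $\E_v$ for the uniform average over the $k$-sets $S$ with $S\cap[i]=T$. The root is $(0,\emptyset)$, and the leaves are the nodes with $i=m$. For $i<m$, the children of $v$ are those of $(i+1,T\cup\{i+1\})$ and $(i+1,T)$ that are nodes. Then $\E_v$ is a convex combination of the children's averages.

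These averages can be read off from a pencil. For $0\le r\le u$, define a linear functional on $\R[z]$ by $\Lambda_{u,r}[z^j]=\binom rj/\binom uj$ for $j\le r$, and $\Lambda_{u,r}[z^j]=0$ for $j>r$.

\begin{lemma}[Averages]\label{lem:avg}
Let $X\in\R^{n\times n}$, let $U\subseteq[m]$ have size $u$, and let $R$ be a uniform $r$-subset of $U$. Then $\E\det(X+G_R)=\Lambda_{u,r}[\det(X+zG_U)]$.
\end{lemma}
\begin{proof}
The polynomial $\det(X+\sum_{j\in U}w_ja_ja_j^\top)$ is affine in each $w_j$. Consider a monomial $w^J=\prod_{j\in J}w_j$. Its expected value at the indicator vector of $R$ is $\Pr(J\subseteq R)=\Lambda_{u,r}[z^{|J|}]$. Now sum over the monomials.
\end{proof}

For a parameter $\beta>0$, we encode both requirements of~\eqref{eq:main} in one polynomial:
\begin{align*}
P_S(t)&=(\beta-\partial_y)\det(G_S-tG+yC)\big|_{y=0}\\
&=\beta\det(G_S-tG)-\tr\bigl(C\adj(G_S-tG)\bigr).
\end{align*}
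Let $P_v=\E_vP_S$. All these polynomials have degree $n$ and leading coefficient $(-1)^n\beta\det G$. Note that $f(t)=\Lambda_{m,k}[(z-t)^n]$. Applying Lemma~\ref{lem:avg} with $X=yC-tG$, and differentiating in $y$, therefore gives
\begin{equation}\label{eq:root}
P_{\rm root}(t)=\det G\cdot\Bigl(\beta f(t)+\tfrac1n\tr(CG^{-1})f'(t)\Bigr).
\end{equation}

\subsection{The Strong Rayleigh property and signs}

A real polynomial is \emph{real stable} if it does not vanish when all its variables have positive imaginary part. A distribution $\mu$ on subsets of $[m]$ is \emph{Strongly Rayleigh} (SR) if $\sum_S\mu(S)w^S$ is real stable~\cite{BBL}. We use the following standard facts.

\begin{prop}[\cite{BB08,BB10,BBL,LS}]\label{prop:stable}
(i) If $B_j\succeq0$, then $\det(\sum_jw_jB_j)$ is real stable or zero.
(ii) If $h$ and $q$ are real stable, then $h(-\partial)q$ is real stable or zero.
(iii) Fixing a variable of a real stable polynomial at a real value gives a real stable polynomial or zero.
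(iv) The elementary symmetric polynomials $e_r$ are real stable.
\end{prop}

The next lemma extends a result of Anari and Oveis Gharan~\cite{AO}, which is the case $C=0$.

\begin{lemma}[Real Roots]\label{lem:real}
If $\mu$ is an SR distribution on $k$-sets, then $\E_\mu P_S$ has only real roots.
\end{lemma}
\begin{proof}
The polynomial $q(w,s,y)=\det(\sum_jw_ja_ja_j^\top+sG+yC)$ is real stable. It is affine in each $w_j$, so its value at the indicator vector of $S$ is $\prod_{j\in S}(1+\partial_{w_j})q|_{w=0}$. The generating polynomial $g$ of $\mu$ is homogeneous, so
\[
h(\xi,\eta)=(\beta+\eta)\,g(\mathbf 1-\xi)=(-1)^k(\beta+\eta)\,g(\xi-\mathbf 1)
\]
is real stable. Now $\E_\mu P_S(-s)=h(-\partial_w,-\partial_y)q|_{w=0,\,y=0}$. This polynomial has degree $n$, so it is real stable by Proposition~\ref{prop:stable}. A real stable polynomial in one variable has only real roots.
\end{proof}

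Taking $C=0$ in~\eqref{eq:root} shows that $f$ has only real roots. They are positive because~\eqref{eq:f} gives $f(t)>0$ for $t\le0$.

An interlacing argument would now compare the roots of the two children of a node. We need only their values at one point.

\begin{lemma}[Sign Test]\label{lem:sign}
Let $v$ be a non-leaf node with $P_v(x)\ne0$. Then some child $v'$ has $P_{v'}(x)P_v(x)>0$. For every such child, $P_{v'}$ and $P_v$ have the same number of roots below $x$, counted with multiplicity.
\end{lemma}
\begin{proof}
The first claim holds because $P_v$ is a convex combination of the children's polynomials. The second is trivial if there is only one child, so let $v=(i,T)$ have two, and put $r=k-|T|$. A proper mixture of the children's distributions has generating polynomial proportional to
\[
w^Te_r(cw_{i+1},w_{i+2},\dots,w_m)\quad\text{for some }c>0.
\]
It is therefore SR, as are the children's distributions themselves. By Lemma~\ref{lem:real}, every polynomial on the segment from $P_v$ to $P_{v'}$ has $n$ real roots. The leading coefficient is constant along the segment, so the roots move continuously. No polynomial on the segment vanishes at $x$, so no root crosses $x$.
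\end{proof}

\subsection{Derandomization}

Put $\beta_0=\gamma(x)\tr(CG^{-1})$ and
\[
D_v=\E_v\det(G_S-xG),\qquad N_v=\E_v\tr\bigl(C\adj(G_S-xG)\bigr),
\]
so that $P_v(x)=\beta D_v-N_v$. Call $v$ \emph{good} if either $\beta_0D_v>N_v$, or $\beta_0D_v=N_v$ and $D_v>0$. Starting at the root, we apply the following rule:
\begin{quote}
Include the next column if this leads to a good node. Otherwise discard it.
\end{quote}
If $x=0$, $C=I_n$ and all $k$-sets have rank $n$, then $N_v/D_v$ is the conditional expectation of $\|A_S^\dagger\|_F^2$ under DVS. In that case the rule is the method of conditional expectations, as in~\cite{DR,LJS}.

\begin{lemma}[Correctness]\label{lem:correct}
The rule reaches a leaf $(m,S)$, and $S$ satisfies~\eqref{eq:main}.
\end{lemma}
\begin{proof}
There are finitely many nodes. Hence for all $\beta>\beta_0$ close enough to $\beta_0$, a node is good exactly when $P_v(x)>0$. Fix such a $\beta$. The function $\gamma$ increases on $(-\infty,\lambda_1)$, so~\eqref{eq:root} gives
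\[
P_{\rm root}(t)=\det G\cdot f(t)\bigl(\beta-\gamma(t)\tr(CG^{-1})\bigr)>0\qquad\text{for all }t\le x.
\]
By Lemma~\ref{lem:sign} and induction, the rule always moves to a good child, and the polynomial of that child is positive on $(-\infty,x]$. In particular this holds for $P_S$.

Let $t_0$ be the least eigenvalue of $G^{-1/2}G_SG^{-1/2}$. Then $G_S-t_0G$ is singular and positive semidefinite, so its adjugate is positive semidefinite and $P_S(t_0)\le0$. Hence $t_0>x$, that is, $G_S\succ xG$. Dividing $P_S(x)>0$ by $\det(G_S-xG)$ gives $\tr(C(G_S-xG)^{-1})<\beta$. The set $S$ does not depend on $\beta$, so we may let $\beta\downarrow\beta_0$.
\end{proof}

\paragraph{Implementation.} Let $\sigma_i\in\{0,1\}$ record whether column $i$ is included. To the visited node $v=(i,T)$ we attach
\[
K_i=G_T+zG_{\{i+1,\dots,m\}}-xG,\qquad d_i=\det K_i,\qquad c_i=\tr(C\adj K_i).
\]
Thus $K_0=(z-x)G$ and $K_i=K_{i-1}+\delta_ia_ia_i^\top$, where $\delta_i=\sigma_i-z$. Each $K_i$ is nonsingular, because $K_i(1)\succeq G_S-xG\succ0$ for the final set $S$. Lemma~\ref{lem:avg} with $X=G_T-xG+yC$ gives
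\begin{equation}\label{eq:DN}
D_v=\Lambda_{m-i,\,k-|T|}[d_i],\qquad N_v=\Lambda_{m-i,\,k-|T|}[c_i].
\end{equation}
Define the rational functions
\begin{equation}\label{eq:taurho}
\tau_i=a_i^\top K_{i-1}^{-1}a_i,\qquad \rho_i=a_i^\top K_{i-1}^{-1}CK_{i-1}^{-1}a_i .
\end{equation}
The matrix determinant lemma says that
\[
\det(K_i+yC)=\det(K_{i-1}+yC)\bigl(1+\delta_ia_i^\top(K_{i-1}+yC)^{-1}a_i\bigr).
\]
Comparing the coefficients of $y^0$ and $y^1$, we obtain for either value of $\sigma_i$
\begin{equation}\label{eq:update}
d_i=(1+\delta_i\tau_i)d_{i-1},\qquad c_i=(1+\delta_i\tau_i)c_{i-1}-\delta_i\rho_id_{i-1}.
\end{equation}
Algorithm~\ref{alg} therefore carries out the rule.

\begin{algorithm}[ht]
\caption{One-Pass Derandomized Dual Volume Sampling}\label{alg}
\begin{algorithmic}\small
\STATE \textbf{Input:} $A\in\R^{n\times m}$, the size $k$, a weight $C\succeq0$, a threshold $x\in[0,\lambda_1)$
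\STATE \textbf{Output:} a $k$-set satisfying~\eqref{eq:main}
\STATE $T\leftarrow\emptyset$, \ $d_0\leftarrow(z-x)^n\det G$, \ $c_0\leftarrow(z-x)^{n-1}\tr(CG^{-1})\det G$
\FOR{$i=1$ to $m$}
\STATE Obtain $\tau_i,\rho_i$ from the data structure of Theorem~\ref{thm:pencil}
\STATE If $|T|<k$, use~\eqref{eq:update} with $\delta_i=1-z$ and~\eqref{eq:DN} to test whether $(i,T\cup\{i\})$ is good
\STATE If $|T|<k$ and the test succeeds, set $\sigma_i\leftarrow1$ and $T\leftarrow T\cup\{i\}$; otherwise set $\sigma_i\leftarrow0$
\STATE Set $\delta_i\leftarrow\sigma_i-z$, compute $d_i,c_i$ by~\eqref{eq:update}, and pass $\delta_i$ to the data structure
\ENDFOR
\STATE Return $T$
\end{algorithmic}
\end{algorithm}

\paragraph{Complexity.} Forming $G$ takes $\co(mn^{\omega-1})$ operations, and $d_0,c_0,\beta_0$ take another $\co(n^\omega)$. Each round performs $\co(1)$ multiplications and exact divisions of polynomials of degree $\co(n)$. It also applies $\Lambda_{u,r}$ to polynomials of degree at most $n$, which takes $\co(n)$ operations because consecutive weights have ratio $(r-j)/(u-j)$. So a round costs $\co(n\log^2(2n))\subseteq\co(n^{\omega-1})$ outside the data structure. By Theorem~\ref{thm:pencil} below, the data structure costs $\co(mn^{\omega-1})$ in total. Together with Lemma~\ref{lem:correct}, this proves Theorem~\ref{thm:main}.

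\section{Fast Rank-One Updates of a Pencil}\label{sec:pencil}

It remains to supply $\tau_i$ and $\rho_i$. The vectors $a_i$ are known from the start, but the multiplier $\delta_i$ is revealed only after $\tau_i$ and $\rho_i$ have been delivered.

\begin{theorem}[Pencil Updates]\label{thm:pencil}
Let an $n\times n$ pencil $K_0$, a matrix $C\in\R^{n\times n}$ and vectors $a_1,\dots,a_m\in\R^n$ be given, with $m\ge n$. In round $i$, an algorithm must output the functions~\eqref{eq:taurho} as quotients of polynomials of degree $\co(n)$. It then receives $\delta_i\in\R[z]$ of degree at most one, which defines $K_i=K_{i-1}+\delta_ia_ia_i^\top$. If all $K_i$ are nonsingular, the $m$ rounds can be performed deterministically in $\co(mn^{\omega-1})$ operations.
\end{theorem}

The next $\ell$ rounds depend only on a $2\ell\times2\ell$ matrix of rational functions. Written entry by entry, this matrix has order $\ell^2n$ coefficients, which is too many. We store it as a matrix fraction with $\co(\ell n)$ coefficients.

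A \emph{presentation} of $H\in\R(z)^{p\times p}$ is a pair $Y,Z\in\R[z]^{p\times p}$ with $Y$ nonsingular and $YH=Z$. Its \emph{size} is the sum of the degrees of the rows of $[Y\ Z]$, where the degree of a row is the largest degree of its entries. The rows may have very different degrees. The following result handles this without any genericity assumption.

\begin{prop}[Kernel Bases~{\cite{ZLS}, \cite[Sec.~2.5]{NP}}]\label{prop:kernel}
Let $F\in\R[z]^{p\times q}$ have rank $q$, with $q\le p\le2q$. Let integers $s_1,\dots,s_p\ge0$ bound the degrees of its rows, and let $M\ge\max(p,\sum_js_j)$. A deterministic algorithm computes, in $\co(p^{\omega-1}M\log^3(2M/p))$ operations, a basis of the left kernel of $F$ whose row degrees sum to at most $\sum_js_j$.
\end{prop}

The degree bound is~\cite[Thm.~3.4]{ZLS}. It is stated there for $s$-shifted degrees, which are at least the ordinary ones. The cost is that of~\cite{NP} with quasi-linear polynomial multiplication.

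\begin{lemma}[Restriction]\label{lem:restrict}
Suppose $H\in\R(z)^{p\times p}$ is given by a presentation of size at most $M$, where $M\ge p$. For any principal submatrix $H'$ of $H$, a presentation of no larger size can be computed in $\co(p^{\omega-1}M\log^3(2M/p))$ operations.
\end{lemma}
\begin{proof}
After permuting the columns of $Y$ and $Z$ in the same way, we may assume that $H'$ is the leading $q\times q$ block. Split $Y=[Y_1\ Y_2]$ and $Z=[Z_1\ Z_2]$ after $q$ columns. If $H''$ is the block below $H'$, then
\begin{equation}\label{eq:block}
Y_1H'+Y_2H''=Z_1 .
\end{equation}
Consider the $(p+2q)\times(p+q)$ matrix
\[
F=\begin{bmatrix}Y_2&Y_1&Z_1\\0&-I_q&0\\0&0&-I_q\end{bmatrix}.
\]
It has full column rank because $Y_2$ does, and its row degrees sum to at most the size of $(Y,Z)$. Proposition~\ref{prop:kernel}, applied with $3M$, returns within the stated time a left kernel basis $[W\ Y'\ Z']$. This basis has $q$ rows, and their degrees sum to at most the size of $(Y,Z)$.

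The kernel equations are $WY_2=0$, $Y'=WY_1$ and $Z'=WZ_1$. The basis thus equals $W[I_p\ Y_1\ Z_1]$, so $W$ has rank $q$. Then $WY=[Y'\ 0]$ has rank $q$, so $Y'$ is nonsingular. Multiplying~\eqref{eq:block} by $W$ gives $Y'H'=Z'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pencil}]
We first place $\tau_i$ and $\rho_i$ in one matrix. Let
\[
L_i=\begin{bmatrix}K_i&-C\\0&K_i\end{bmatrix},\qquad V_i=\begin{bmatrix}a_i&0\\0&a_i\end{bmatrix}\in\R^{2n\times2}.
\]
Then $L_i$ is a nonsingular pencil, and
\[
L_i=L_{i-1}+\delta_iV_iV_i^\top,\qquad V_i^\top L_{i-1}^{-1}V_i=\begin{bmatrix}\tau_i&\rho_i\\0&\tau_i\end{bmatrix}.
\]
For an interval $J=\{i+1,\dots,i+\ell\}$, put $V_J=[V_{i+1}\ \cdots\ V_{i+\ell}]$ and $H_J=V_J^\top L_i^{-1}V_J$. Let $b$ be the largest power of two with $b\le n$. Cut the rounds into blocks of length $b$, padding the last block with rounds in which $a_j=0$ and $\delta_j=0$. There are $\co(m/n)$ blocks, so it suffices to process each one in $\co(n^\omega)$ operations.

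\emph{Starting a block.} At the start of a block $J=\{i+1,\dots,i+b\}$ we hold $K_i$ explicitly. For
\[
Y=\begin{bmatrix}I_{2b}&-V_J^\top\\0&L_i\end{bmatrix},\qquad Z=\begin{bmatrix}0&0\\V_J&0\end{bmatrix},
\]
the leading $2b\times2b$ block of $Y^{-1}Z$ is $H_J$. This pair has size at most $2n$. Lemma~\ref{lem:restrict} gives a presentation of $H_J$ of size at most $2n$, in $\co(n^\omega)$ operations.

\emph{The recursion.} Suppose we have a presentation $(Y,Z)$ of $H_J$, where $J=\{i+1,\dots,i+\ell\}$ and $\ell$ is a power of two. If $\ell=1$, we output $H_J=\adj(Y)Z/\det Y$ and receive $\delta_{i+1}$. Otherwise let $J_1$ and $J_2$ be the two halves of $J$. Since $H_{J_1}$ is a principal submatrix of $H_J$, we apply Lemma~\ref{lem:restrict} and process $J_1$ recursively.

We now know $\delta_j$ for $j\in J_1$. Let $\Delta$ be block diagonal, with blocks $\delta_jI_2$ for $j\in J_1$ and zero blocks for $j\in J_2$. The current pencil is $L'=L_{i+\ell/2}=L_i+V_J\Delta V_J^\top$. Put $H^+=V_J^\top L'^{-1}V_J$. The identity $L_i^{-1}-L'^{-1}=L_i^{-1}V_J\Delta V_J^\top L'^{-1}$ gives $(I+H_J\Delta)H^+=H_J$. Multiplying by $Y$, we get
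\[
(Y+Z\Delta)H^+=Z .
\]
Moreover
\[
\det(Y+Z\Delta)=\det Y\,\det(I+H_J\Delta)=\det Y\,\frac{\det L'}{\det L_i}\ne0 .
\]
So $(Y+Z\Delta,Z)$ is a presentation of $H^+$. Its size exceeds that of $(Y,Z)$ by at most $2\ell$, since each row degree grows by at most one. As $H_{J_2}$ is a principal submatrix of $H^+$, we apply Lemma~\ref{lem:restrict} again and process $J_2$ recursively.

\emph{Ending a block.} We form $K_{i+b}=K_i+\sum_{j=i+1}^{i+b}\delta_ja_ja_j^\top$ by two real matrix products, one for each power of $z$.

\emph{Cost.} Every presentation in the recursion has size at most $2n+2(b+b/2+\cdots)\le6n$. At depth $j$ there are $2^j$ intervals, of length $\ell=b/2^j$. For each of them, forming $Y+Z\Delta$ costs $\co(\ell n)$, and the two restrictions cost $\co(\ell^{\omega-1}n\log^3(2n/\ell))$. The latter bound also covers the work at $\ell=1$. Since $\omega>2$, the total for a block is
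\[
\co\Bigl(n^\omega\sum_{j\ge0}2^{-j(\omega-2)}(j+2)^3\Bigr)=\co(n^\omega).\qedhere
\]
\end{proof}

\section{Implications}

\subsection{Frobenius and spectral norms}

The threshold $x$ trades one norm against the other.

\begin{corollary}[Norm Bounds]\label{cor:norms}
Run Algorithm~\ref{alg} with $C=I_n$ and $x=\theta\lambda_1$. If $\theta=0$, then
\[
\|A_S^\dagger\|_F^2\le\frac{m-n+1}{k-n+1}\|A^\dagger\|_F^2,\qquad
\|A_S^\dagger\|_2^2\le\Bigl(1+\frac{n(m-k)}{k-n+1}\Bigr)\|A^\dagger\|_2^2 .
\]
If $0<\theta<1$, then
\[
\|A_S^\dagger\|_F^2\le\frac{\|A^\dagger\|_F^2}{(1-\theta)\alpha+\theta\lambda_1},\qquad
\|A_S^\dagger\|_2^2\le\frac{\|A^\dagger\|_2^2}{\theta\lambda_1}.
\]
With $C=G$, the same bounds hold with $A_S^\dagger A$ and $A^\dagger A$ in place of $A_S^\dagger$ and $A^\dagger$.
\end{corollary}
\begin{proof}
Write $G^{-1/2}G_SG^{-1/2}=\sum_jt_ju_ju_j^\top$ with orthonormal $u_j$ and $t_j>x$. The weights
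\[
p_j=u_j^\top G^{-1/2}CG^{-1/2}u_j/\tr(CG^{-1})
\]
form a probability vector, and~\eqref{eq:main} says that $\sum_jp_j/(t_j-x)\le\gamma(x)$. The map $s\mapsto s/(1+xs)$ is increasing and concave, and it sends $1/(t_j-x)$ to $1/t_j$. By Jensen's inequality,
\[
\frac{\tr(CG_S^{-1})}{\tr(CG^{-1})}=\sum_j\frac{p_j}{t_j}\le\frac1{x+1/\gamma(x)} .
\]
Since $\lambda_j-x\ge(1-\theta)\lambda_j$, we have $1/\gamma(x)\ge(1-\theta)\alpha$. This gives both Frobenius bounds.

For $\theta>0$ the spectral bound follows from $G_S\succ xG$. For $\theta=0$ we argue as in~\cite{AB}. The matrix $C^{1/2}(G_S^{-1}-G^{-1})C^{1/2}$ is positive semidefinite, so its norm is at most its trace. That trace is at most $n(\alpha^{-1}-1)\|C^{1/2}G^{-1}C^{1/2}\|_2$, and $\alpha^{-1}-1=\frac{m-k}{k-n+1}$.
\end{proof}

\paragraph{Choosing the threshold.} Starting from $x=0$, the step $x\leftarrow x+1/(2n\gamma(x))$ keeps $x<\lambda_1$ and multiplies $\lambda_1-x$ by at most $1-\frac1{2n}$. Hence $\theta\ge1-\varepsilon$ is reached in $\co(n^2\log(1/\varepsilon))$ operations, without reading $A$. There is also a closed form, of the same kind as the root estimates in~\cite{MSS,XX}. We prove it in Appendix~\ref{app:root}.

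\begin{prop}[Smallest Root]\label{prop:root}
If $2\le n\le k<m$, then
\[
\lambda_1>x_*:=\frac{\bigl(\sqrt{k(m-n+1)}-\sqrt{(n-1)(m-k)}\bigr)^2}{m^2}\ge\frac{(\sqrt k-\sqrt{n-1})^2}{m}.
\]
\end{prop}

Taking $x=x_*$ gives the spectral bound stated in the introduction. In the remaining cases $n=1$ and $k=m$, that bound already follows from $x=0$.

\subsection{Optimality}

For the lower bound we use algebraic computation trees over $\R$. These are finite trees that apply $+,-,\times,\div$ to inputs, constants and earlier results, branch on signs, and carry an output at each leaf. For fixed $n,k,m$, Algorithm~\ref{alg} is such a tree.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $2\le n\le k<m$. Suppose an algebraic computation tree returns, for every $A\in\R^{n\times m}$ of rank $n$, a $k$-set $S$ such that $A_S$ has rank $n$. Then its depth is $\Omega(n^{\omega_0})$.
\end{theorem}

The proof, in Appendix~\ref{app:lower}, shows that the tree must compute a polynomial that vanishes on all rank-deficient matrices. A theorem of Andrews~\cite{And} then applies.

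\subsection{Further implications and connections}

\paragraph{Exact sampling.} Set $x=0$. At a node $v=(i,T)$ with $|T|<k$, move to $v'=(i+1,T\cup\{i+1\})$ with probability $\frac{k-|T|}{m-i}D_{v'}/D_v$, and otherwise discard column $i+1$. This is the DVS probability that $i+1\in S$ given $S\cap[i]=T$. Every visited node has $D_v>0$, so $d_i\ne0$ by~\eqref{eq:DN}, and Theorem~\ref{thm:pencil} applies. We obtain an exact DVS sample from $m$ uniform variates in $\co(mn^{\omega-1})$ operations in the worst case.

\paragraph{Restricted invertibility.} The method also covers $k<n$.

\begin{corollary}
Let $A\in\R^{n\times m}$ with $m\ge n$, and let $1\le k\le m$. Let $\chi(t)$ be the average of $\det(G_S-tI_n)$ over all $k$-sets, and suppose $\chi(x)\ne0$. In $\co(mn^{\omega-1})$ operations one can deterministically find a $k$-set $S$ such that $G_S$ has exactly as many eigenvalues below $x$ as $\chi$ has roots below $x$.
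\end{corollary}
\begin{proof}
Lemmas~\ref{lem:real} and~\ref{lem:sign} use only that the matrix multiplying $t$ is positive definite. They therefore hold for $P_S(t)=\det(G_S-tI_n)$. Always move to a child whose value at $x$ has the sign of $\chi(x)$. These values are given by~\eqref{eq:DN}, now with $K_0=zG-xI_n$. They are nonzero, so every $K_i$ is nonsingular. The initial polynomial $d_0$ comes from the characteristic polynomial of $G$, which takes $\co(n^\omega)$ operations~\cite{NP}.
\end{proof}

For $k\le n$ and $x$ just below the $k$th largest root of $\chi$, this realizes the restricted invertibility bound of~\cite[Sec.~5]{MSS}, up to the gap between $x$ and that root.

\section{Conclusion}

The guarantee of dual volume sampling can be met deterministically in $\co(mn^{\omega-1})$ operations, however many columns are selected. The same pass gives the spectral guarantee of interlacing families. The lower bound matches the exponent when $m=\co(n)$; for much wider matrices, rectangular multiplication might allow further savings. Our results concern exact arithmetic. We make no claim about bit complexity or rounding errors, and a numerically stable algorithm with this running time remains to be found.

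\appendix

\section{Smallest Root}\label{app:root}

\begin{proof}[Proof of Proposition~\ref{prop:root}]
Put $\nu=n-1$. By~\eqref{eq:f}, the coefficients of $t^{j+1}$ and $t^j$ in $f$ have ratio $\frac{(j-n)(j+m-\nu)}{(j+1)(j+k-\nu)}$. Hence $f$ satisfies the hypergeometric equation
\[
t(1-t)f''+\bigl(k-\nu-(m-2\nu)t\bigr)f'+n(m-\nu)f=0 .
\]
Let $0\le t<\lambda_1$. The roots of $f$ have mean $k/m$, so $t<1$. We have $f'/f=-n\gamma$, and by Cauchy--Schwarz
\[
f''/f=n^2\gamma^2-\sum\nolimits_j(\lambda_j-t)^{-2}\le n\nu\gamma^2 .
\]
Substituting into the differential equation gives
\[
\nu t(1-t)\gamma^2-\bigl(k-\nu-(m-2\nu)t\bigr)\gamma+m-\nu\ge0 .
\]
Divide by $\gamma^2$ and put $h=h(t)=t+1/\gamma(t)$. The inequality becomes
\begin{equation}\label{eq:h}
(h-t)(k-mh)\le\nu h(1-h).
\end{equation}
The function $h$ is continuous, $h(0)=\alpha$, and $h(t)\to\lambda_1$ as $t\uparrow\lambda_1$.

Let $w$ be the geometric mean of $k$ and $k-m\alpha=\nu(m-k)/(m-\nu)>0$. Then $h_*=(k-w)/m$ lies in $(0,\alpha)$, and
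\[
h_*-\frac{\nu h_*(1-h_*)}{w}
=\frac{k(m-\nu)+\nu(m-k)-(m-\nu)w-\nu k(m-k)/w}{m^2}=x_* .
\]
If $h_*\le\lambda_1$, then $x_*<h_*\le\lambda_1$. Otherwise $h(t)=h_*$ for some $t\in[0,\lambda_1)$, and~\eqref{eq:h} gives $x_*\le t<\lambda_1$. Finally,
\[
x_*=\frac{(k-\nu)^2}{\bigl(\sqrt{k(m-\nu)}+\sqrt{\nu(m-k)}\bigr)^2}\ge\frac{(k-\nu)^2}{m(\sqrt k+\sqrt\nu)^2}=\frac{(\sqrt k-\sqrt\nu)^2}{m}.\qedhere
\]
\end{proof}

\section{Lower Bound}\label{app:lower}

We use the following result of Andrews~\cite[Lemma~2.12 and Sec.~3]{And}. Suppose a nonzero real polynomial in the entries of an $n\times m$ matrix vanishes on all real matrices of rank less than $n$. Then every division-free circuit computing it has $\Omega(\underline R(n))$ multiplication gates, where $\underline R(n)$ is the border rank of $n\times n$ matrix multiplication. By Bini's theorem~\cite{Bini}, $\underline R(n)\ge n^{\omega_0}$.

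\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let the tree have depth $\ell$. Represent each value in it by a numerator and a denominator, using the usual rules for fractions without cancellation. These are polynomials in the entries of $A$, each computed by a division-free circuit with at most $3\ell$ multiplications. An input of rank $n$ causes no division by zero, so the signs of these polynomials determine its path. Let $\mathcal F$ be the finite set of those that are not identically zero. By the result above, it suffices to show that some member of $\mathcal F$ vanishes on all matrices of rank less than $n$.

Suppose not. The matrices of rank less than $n$ are the products $XW$ with $X\in\R^{n\times(n-1)}$ and $W\in\R^{(n-1)\times m}$. Under the substitution $A=XW$, every member of $\mathcal F$ and every minor of order $n-1$ becomes a nonzero polynomial in $(X,W)$. So there is a matrix $B=XW$ at which none of them vanishes. The members of $\mathcal F$ have constant signs near $B$. Hence all matrices of rank $n$ near $B$ receive the same output $S$.

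Since $k<m$, there is a column $j\notin S$. The other columns of $B$ span its column space, which has dimension $n-1$. Add to column $j$ a small vector outside that space. The resulting matrix $A$ is near $B$ and has rank $n$, so its output is $S$. But $A_S=B_S$ has rank less than $n$, a contradiction.
\end{proof}

\end{document}
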